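# A Short Proof of Dimension-Independent Spectral Gaps for Metropolis-Hastings Algorithms with Bounded Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vollmer showed that a Metropolis-Hastings algorithm inherits the upper $L^2$-spectral gap of a prior-reversible proposal if the likelihood is bounded above and away from zero. The existing proofs compare Dirichlet forms, compare variances and then combine the two comparisons, once for each direction. We deduce both directions, with the optimal constants, from a single estimate on the Rayleigh quotient of an arbitrary uncentred function. We also correct the original bound for the lazy chain, and show that laziness is unnecessary if the proposal has an $L^2$-spectral gap.

## 1. Introduction

In a Bayesian inverse problem, the data turn a prior probability measure $\mu_0$ on a space $X$ into the posterior

$$\mu=\frac{L}{Z}\,\mu_0,\qquad Z=\int L\,d\mu_0, \tag{1.1}$$

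where $L$ is the likelihood [6]. Posterior expectations are commonly approximated by averages along a Markov chain. Since $X$ is often a function space, one wants error bounds in which its dimension does not appear. Vollmer [8, Theorem 3.3] obtained such bounds for Metropolis-Hastings algorithms with a $\mu_0$-reversible proposal, assuming that

$$0<L_\star:=\inf L\le \sup L=:L^\star<\infty. \tag{1.2}$$

This article gives a shorter proof of his theorem. Throughout, $X$ is any measurable space, $L$ is measurable and satisfies (1.2), and

$$\kappa:=L^\star/L_\star\ge 1 .$$

Functions are real valued and are identified if they agree $\mu_0$-almost everywhere. We exclude the trivial case in which $L^2(\mu_0)$ contains only constants.

### 1.1. Outline

Section 1.2 fixes the notation, summarises the result and compares the proof with earlier ones. Section 2 recalls the Metropolis-Hastings kernel. Section 3 contains the theorem and its proof. Section 4, which that proof does not use, treats the sharpness of the constants and the non-lazy chain.

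### 1.2. $L^2$-Spectral Gaps and a Summary of the Result

Let $K$ be a Markov kernel that is reversible with respect to a probability measure $\nu$. Then $K$ is a self-adjoint contraction on $L^2(\nu)$ with $K1=1$. We write $L_0^2(\nu)$ for the functions of mean zero. The infimum and supremum of $\langle Kf,f\rangle_\nu/\|f\|_\nu^2$ over $L^2_0(\nu)\setminus\{0\}$ are denoted by $\lambda_{\min}(K)$ and $\lambda_{\max}(K)$.

**Definition 1.1.** The *upper spectral gap* of $K$ is $\gamma(K):=1-\lambda_{\max}(K)$. Its *$L^2$-spectral gap* is

$$1-\beta(K):=\min\bigl(1+\lambda_{\min}(K),\ \gamma(K)\bigr).$$

Its *lazy versions* are $\tilde K_r:=rI+(1-r)K$ for $0\le r\le\frac12$.

**Summary of the Main Result.** *The upper spectral gaps of a $\mu_0$-reversible proposal $Q$ and of its Metropolis-Hastings kernel $P$ differ by a factor of at most $\kappa$. If $\gamma(Q)>0$, then $\tilde P_r$ has a positive $L^2$-spectral gap for $0<r\le\frac12$.*

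Vollmer proved $\kappa^{-4}\gamma(Q)\le\gamma(P)\le\kappa^{3}\gamma(Q)$. The improvement to first powers is known. Kim and Rao [3, Theorem 1] observe that it follows from Madras and Piccioni [4, Proposition 2.3], and they prove it directly by the perturbation argument of Holley and Stroock [2]. Theirs is the simplest earlier proof that we know. It restates the gap as a Poincaré inequality, establishes four comparison inequalities (two for Dirichlet forms and two for variances), and combines them in two chains of estimates.

Here the four comparisons are replaced by the single two-sided estimate (3.5), in which neither a mean nor $Z$ appears. No variances are compared and there is no separate argument for the second direction. This is possible because the gap can be recovered from the Rayleigh quotient by an operation that does not depend on the measure, see (3.1).

The gain is one of economy, and since the proof in [3] is already short, it is modest. We do not claim a new mechanism. Formula (3.1) is an elementary case of the min-max principle, which Diaconis and Saloff-Coste [1] used to compare finite chains. It rests on the minimising property of the mean, as does the Holley-Stroock argument. The numerator in (3.4) is the usual Dirichlet form, and [3] bounds its weight in the same way.

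## 2. Review of the Metropolis-Hastings Algorithm on General State Spaces

Let $Q$ be a Markov kernel that is reversible with respect to $\mu_0$. This means that

$$\eta(dx,dy):=\mu_0(dx)Q(x,dy)$$

is invariant under exchanging $x$ and $y$. In particular, both marginals of $\eta$ equal $\mu_0$. The Metropolis-Hastings algorithm for the target (1.1) accepts a proposed move from $x$ to $y$ with probability $1\wedge L(y)/L(x)$, see [7]. Setting

$$w(x,y):=L(x)\wedge L(y),$$

we can write its kernel as

$$P(x,dy)=\frac{w(x,y)}{L(x)}\,Q(x,dy)+\delta_x(dy)\int\Bigl(1-\frac{w(x,z)}{L(x)}\Bigr)Q(x,dz). \tag{2.1}$$

The measure $\mu(dx)P(x,dy)$ is the sum of the symmetric measure $Z^{-1}w\,\eta$ and a measure on the diagonal. Hence $P$ is reversible with respect to $\mu$. For $L\equiv1$ we have $P=Q$ and $\mu=\mu_0$.

## 3. $L^2$-Spectral Gaps through Rayleigh Quotients

### 3.1. A Characterisation of the Upper Spectral Gap

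For a $\nu$-reversible kernel $K$ and any non-zero $f\in L^2(\nu)$, centred or not, let

$$R_K(f):=\frac{\langle (I-K)f,f\rangle_\nu}{\|f\|_\nu^2}\ \ge 0 .$$

By definition, $\gamma(K)$ is the infimum of $R_K$ over non-zero centred functions. Adding a constant $c$ to a centred function leaves the numerator unchanged, because $I-K$ is self-adjoint and annihilates constants. It increases the denominator by $c^2$. Among the translates of a non-constant function, the centred one therefore has the largest quotient, and so

$$\gamma(K)=\inf_{f\ \text{non-constant}}\ \max_{c\in\mathbb R}\ R_K(f+c). \tag{3.1}$$

### 3.2. Main Result

**Theorem 3.1.** *Let $Q$ be reversible with respect to $\mu_0$, let $\mu$ be given by (1.1) and (1.2), and let $P$ be the kernel (2.1). Then*

$$\frac{L_\star}{L^\star}\,\gamma(Q)\ \le\ \gamma(P)\ \le\ \frac{L^\star}{L_\star}\,\gamma(Q). \tag{3.2}$$

*Consequently, for $0\le r\le\frac12$,*

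$$1-\beta(\tilde P_r)\ \ge\ \min\Bigl(2r+(1-r)\bigl(1+\lambda_{\min}(P)\bigr),\ (1-r)\frac{L_\star}{L^\star}\,\gamma(Q)\Bigr), \tag{3.3}$$

*which is positive if $r>0$ and $\gamma(Q)>0$.*

*Proof.* By (1.2), the spaces $L^2(\mu)$ and $L^2(\mu_0)$ consist of the same functions. For any such $f\ne0$, Equation (2.1) gives

$$L(x)\,(f-Pf)(x)=\int w(x,y)\bigl(f(x)-f(y)\bigr)Q(x,dy).$$

We integrate against $f(x)\mu_0(dx)$ and average the result with its copy under $x\leftrightarrow y$. Dividing by $\int Lf^2\,d\mu_0$, we find

$$R_P(f)=\frac{\frac12\int w(x,y)\,\bigl(f(x)-f(y)\bigr)^2\,\eta(dx,dy)}{\int L(x)\,f(x)^2\,\mu_0(dx)}. \tag{3.4}$$

Both weights $w$ and $L$ take values in $[L_\star,L^\star]$, and replacing them by $1$ gives $R_Q(f)$. Hence

$$\kappa^{-1}R_Q\le R_P\le\kappa\,R_Q. \tag{3.5}$$

Inserting this into (3.1) proves (3.2). The bound (3.3) follows because passing from $P$ to $\tilde P_r$ maps both $\lambda_{\min}$ and $\lambda_{\max}$ by $\lambda\mapsto r+(1-r)\lambda$. $\square$

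Since $\kappa\ge1$, the inequalities (3.2) imply those of [8, Theorem 3.3], whose constants are $\kappa^{-4}$ and $\kappa^3$.

**Remark 1.** In the arXiv version of [8], the bound for the lazy chain is printed as

$$1-\beta(\tilde P_r)\ge\min\Bigl(r+(1-r)\bigl(1+\lambda_{\min}(P)\bigr),\ r+(1-r)\kappa^{-4}\gamma(Q)\Bigr).$$

This is false as it stands. For $L\equiv1$ and $Q(x,\cdot)=\mu_0$, the kernel $P=Q$ vanishes on $L_0^2(\mu)$, so the left side is $1-r$ and the right side is $1$. The summand $r$ in the second entry has to be deleted. After this correction, each entry in (3.3) is at least as large as its counterpart above.

**Remark 2.** Because (3.5) holds for every non-zero function, it compares all the min-max values

$$\inf_{\dim V=k}\ \max_{f\in V\setminus\{0\}}R_K(f)$$

of $K=P$ and $K=Q$, with the same constants. On a finite state space these are the eigenvalues of $I-K$, and one recovers a comparison of the kind given in [1].

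## 4. Sharpness and Non-Lazy Chains

### 4.1. Optimality of the Constants

Neither constant in (3.2) can be improved. Take $X=\{-2,-1,1,2\}$ and $0<\epsilon<\frac12$, and let

$$Q(\pm2,\pm1)=\epsilon,\qquad Q(\pm1,\pm2)=\tfrac12,\qquad Q(\pm1,\mp1)=\epsilon,$$

with the remaining mass on the diagonal. This kernel is reversible for the even probability measure $\mu_0$ with $\mu_0(1)=2\epsilon\mu_0(2)$. Let $L(\pm2)=1$ and $L(\pm1)=\ell>0$, so that $\kappa=\max(\ell,\ell^{-1})$. We set

$$p:=P(2,1)=\epsilon\,(1\wedge\ell),\qquad q:=P(1,2)=\tfrac12(1\wedge\ell^{-1}).$$

On even functions, $I-P$ has the eigenvalues $0$ and $p+q$. On odd functions, in the coordinates $(f(2),f(1))$, it acts by the matrix

$$\begin{pmatrix}p&-p\\-q&q+2\epsilon\end{pmatrix}.$$

The determinant is $2\epsilon p$, and the trace tends to $q$ as $\epsilon\to0$. Therefore $\gamma(P)\sim2\epsilon p/q=4\ell\epsilon^2$. The case $\ell=1$ gives $\gamma(Q)\sim4\epsilon^2$. Thus $\gamma(P)/\gamma(Q)\to\ell$, which equals $\kappa$ if $\ell\ge1$ and $\kappa^{-1}$ if $\ell\le1$.

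### 4.2. The Lower End of the Spectrum

Vollmer [8, Remark 5] asked whether (3.2) holds with $1-\beta$ in place of $\gamma$. The lower bound does and the upper bound does not. For the lower bound we use the level-set computation of Rudolf and Ullrich [5, Lemma 3.1], who showed that a positive proposal yields a positive Metropolis kernel (see also [3, Section 3.2]). Their argument works for any lower bound on the spectrum.

**Proposition 4.1.** *In the setting of Theorem 3.1, $\lambda_{\min}(P)\ge\lambda_{\min}(Q)$. In particular,*

$$1-\beta(P)\ \ge\ \min\bigl(1+\lambda_{\min}(Q),\ \kappa^{-1}\gamma(Q)\bigr)\ \ge\ \kappa^{-1}\bigl(1-\beta(Q)\bigr).$$

*Proof.* Let $m:=\lambda_{\min}(Q)\le1$. The operator $Q$ preserves $L_0^2(\mu_0)$ and fixes the constants, so $\langle Qh,h\rangle_{\mu_0}\ge m\|h\|_{\mu_0}^2$ for all $h\in L^2(\mu_0)$. For $f\in L^2(\mu)$ put $f_u:=f\,\mathbf 1_{\{L>u\}}$, and note that

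$$w(x,y)=\int_0^{L^\star}\mathbf 1_{\{L(x)>u\}}\mathbf 1_{\{L(y)>u\}}\,du .$$

The rejection term in (2.1) contributes a non-negative amount to $\langle Pf,f\rangle_\mu$. Dropping it and using Fubini's theorem, we obtain

$$Z\langle Pf,f\rangle_\mu\ \ge\ \int_0^{L^\star}\langle Qf_u,f_u\rangle_{\mu_0}\,du\ \ge\ m\int_0^{L^\star}\|f_u\|_{\mu_0}^2\,du\ =\ mZ\|f\|_\mu^2 .$$

This proves the first claim. The second follows from (3.2) and Definition 1.1. $\square$

**Remark 3.** To see that the upper bound fails, let $\mu_0$ be uniform on $\{1,2\}$, let $Q$ swap the two points, and let $L(x)=x$. The non-trivial eigenvalues of $Q$ and $P$ are $-1$ and $-\frac12$. Hence $1-\beta(Q)=0$, whereas $1-\beta(P)=\frac12$.

## 5. Conclusion and Further Questions

The accept-reject step inserts one weight into the numerator of the Rayleigh quotient of the proposal and another into its denominator. Both weights range over values of the likelihood, and Vollmer's theorem follows with the optimal constants.

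The argument needs both bounds in (1.2). Kim and Rao [3, Theorem 2] dispense with the lower one under drift and tail conditions. It would be interesting to know whether that result also follows from a direct comparison of Rayleigh quotients.
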